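# On Learning Disjoint DNF in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational Learning, Membership Queries, Disjoint DNF, Decision Trees, Agnostic Learning, Fourier Transform.

## 1 Introduction

This note studies the time needed to learn Disjoint DNF expressions with membership queries. Khardon [9], building on Kushilevitz and Mansour [11], proved that an $m$ term Disjoint DNF is learnable in polynomial time under the uniform distribution. We bring the exponent of $m$ in the running time down to $1+\alpha$, for any fixed $\alpha>0$. No exponent below 1 is possible. We obtain the same exponent for DNF expressions whose terms overlap little on average. We also learn Disjoint $\log n$ DNF exactly, in polynomial time, from $O(n^{5/3+\alpha})$ queries.

The main result holds in the agnostic model, where the target is arbitrary and the learner competes with the best Disjoint DNF. The time bound covers both the construction of the hypothesis and its evaluation on a new input, so no work is hidden in the hypothesis.

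A DNF is disjoint if no two of its terms can be satisfied together. A decision tree with $m$ leaves is a special case. Since [9], polynomial learnability has been shown for all DNF under the uniform distribution [8], for Disjoint DNF with membership and equivalence queries [1], and for decision trees in the agnostic model [7]. Gheorghiu [5] recently showed it for all DNF in the agnostic model, down to inverse polylogarithmic error.

The fastest earlier algorithms that we know of come from Feldman's search for large Fourier coefficients [3]. Up to logarithms and powers of $1/\epsilon$, they take time $nm^4$ for DNF and $nm^2$ for Disjoint DNF and decision trees. An example in Section 2 shows that an algorithm which writes down a Fourier approximation cannot improve the exponent 2.

### Fourier Transform and Tests

For a set $S$ of variables let $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$. Inputs are always uniformly distributed, $\langle g,r\rangle=E[gr]$, and $\hat g(S)=\langle g,\chi_S\rangle$. Targets take values in $\{-1,1\}$, with 1 for true. Terms take values in $\{0,1\}$, and the constant 1 is the empty term. A function is *bounded* if its values lie in $[-1,1]$, and $\mathrm{clip}(s)$ is the point of $[-1,1]$ nearest to $s$. We write $H$ for the binary entropy function, and assume $n\ge2$ and $\epsilon,\delta\le1/2$.

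A *test* is a product $\tau=u\chi_Z$, where $u$ is a term and $Z$ is disjoint from the set $V(u)$ of variables of $u$. Every term is a test. Put $V(\tau)=V(u)\cup Z$ and $\mu(\tau)=E[\tau^2]=2^{-|V(u)|}$. If the assignment $a$ satisfies $u$, the *bias* of a function $r$ on $\tau$ is

$$r[\tau]=\frac{\langle r,\tau\rangle}{\mu(\tau)}=\sum_{S\subseteq V(u)}\hat r(S\cup Z)\chi_S(a).\tag{1}$$

A Disjoint DNF $F$ with terms $t_i$ satisfies

$$F=2\sum_i t_i-1,\qquad \sum_i\mu(t_i)\le1.\tag{2}$$

Besides the inequalities of Hoeffding and Bernstein, we use three standard facts.

1. For a set $C$ of at most $n$ variables there are explicit $a_1,\ldots,a_q\in\{0,1\}^C$, with $q=O(\ell\log n)$, such that any $S\subseteq C$ of size at most $\ell$ can be recovered from $\chi_S(a_1),\ldots,\chi_S(a_q)$ in time $n\cdot\mathrm{poly}(\ell,\log n)$. This is syndrome decoding of BCH codes [12].

2. A nonzero multilinear polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the cube.

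3. A convex quadratic function can be minimized exactly, subject to linear inequalities, in time polynomial in the length of the rational input [10].

**Definition 1** *An algorithm agnostically learns a class $\mathcal F$ if, given $\epsilon$, $\delta$ and a membership oracle for any $f:\{0,1\}^n\to\{-1,1\}$, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $Prob[h\ne f]\le opt+\epsilon$. Here $opt=\min_{F\in\mathcal F}Prob[F\ne f]$. It learns $\mathcal F$ if it does so for every $f\in\mathcal F$.*

**Definition 2** *A learning problem with a given size bound $m$ is solvable in almost linear time if for every $\alpha>0$ there are a constant $A=A(\alpha)$ and an algorithm as follows. It makes at most*
$$Q=m^{1+\alpha}\left(\epsilon^{-1}\log n\,\log(1/\delta)\right)^{A}$$
*queries and runs in time $nQ$. Its hypothesis is deterministic, and can be evaluated on any input in time $nQ$ without the oracle.*

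Let $C$ be a set of variables. For an assignment $z$ to the other variables, let $g_z$ be the resulting restriction of $g$. A set $S\subseteq C$ is *$(\theta,\pi)$-prominent* for $g$ on $C$ if $Prob_z[\,|\hat g_z(S)|\ge\theta\,]\ge\pi$. The next lemma applies the Goldreich–Levin search [6], combined with BCH codes as in [3], to random restrictions.

**Lemma 1** *Let $g$ be bounded. With $N=\pi^{-1}\theta^{-2}\,\mathrm{poly}(\ell,\log n,\log(1/\eta))$ non-adaptive queries and time $n\cdot\mathrm{poly}(N)$, one can list at most $N$ subsets of $C$ which, with probability at least $1-\eta$, include all $(\theta,\pi)$-prominent sets of size at most $\ell$.*

**Proof:** Take $a_1,\ldots,a_q$ from item 1, put $a_0=0$, and let $p$ be least with $2^p\ge2(q+1)/\theta^2$. In one trial we draw a random $z$, a random $x\in\{0,1\}^C$ and a random $|C|\times p$ matrix $M$ over $GF(2)$. We query $g_z(x+a_i+My)$ for all $i$ and all $y\in\{0,1\}^p$. Identifying sets with vectors, we compute for every $B\in\{0,1\}^p$

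$$W_i(B)=E_y[g_z(x+a_i+My)\chi_B(y)]=\sum_{S:\,M^TS=B}\hat g_z(S)\chi_S(x+a_i).$$

For each $B$ we decode the signs of $W_i(B)W_0(B)$, $1\le i\le q$, by item 1, and list the result if there is one.

Fix $S$ and $z$ with $|S|\le\ell$ and $|\hat g_z(S)|\ge\theta$. The summands of $W_i(M^TS)$ other than that of $S$ have a total whose second moment is at most $2^{-p}$. So with probability at least $1/2$ this total is smaller than $\theta$ in magnitude for all $i$. The signs are then $\chi_S(a_i)$, and $S$ is listed. Thus a trial finds a given prominent set with probability at least $\pi/2$. There are at most $(n+1)^\ell$ sets to find, so $O((\ell\log n+\log(1/\eta))/\pi)$ trials suffice. ■

## 2 The Learning Results

We use the Cartesian grid of Gheorghiu [5]. The variables are split into $b$ blocks, and the target is queried on a product of $b$ lists, one for each block. It is then extended to the cube one block at a time.

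A typical term has at most about $k=(\log m)/b$ variables in a block. The list sizes multiply, so lists of size $4^k$, as needed to estimate Fourier coefficients to within $2^{-k}$, would again cost $m^2$. The time for a single extension, however, enters the total only once as a factor. We therefore need an extension procedure that reads barely more than $2^k$ values, while it may take time $2^{O(k)}$. This is the new ingredient. There are too many terms to try them all in that time, and the next lemma replaces them by a short list of tests.

**Lemma 2** *Let $t$ be a term with at most $\ell$ variables, $\mathcal S$ a family of sets, and $c\ge2$ an integer. There are at most $2^{H(1/c)\ell}$ tests $\tau_i$, where each $V(\tau_i)$ is contained in $V(t)$ and is a union of at most $c$ members of $\mathcal S$, with the following property. If $|\hat r(S)|\le\theta$ for all $S\subseteq V(t)$ outside $\mathcal S$, then*
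$$|r[t]|\le\sum_i|r[\tau_i]|+2^\ell\theta.$$

**Proof:** Discard the members of $\mathcal S$ that are not contained in $V(t)$. Start with $U=\emptyset$, and as long as some $S\in\mathcal S$ has $|S\setminus U|>\ell/c$, replace $U$ by $U\cup S$. This happens at most $c-1$ times.

Let $u$ be the part of $t$ on $U$, and let $\mathcal Z=\{S\setminus U:S\in\mathcal S\}$. The members of $\mathcal Z$ have size at most $\ell/c$, so $|\mathcal Z|\le2^{H(1/c)\ell}$. Our tests are $u\chi_Z$ for $Z\in\mathcal Z$. Each has a variable set of the form $U\cup S$ with $S\in\mathcal S$.

Expand $r[t]$ by (1) and group the sets $S\subseteq V(t)$ according to $Z=S\setminus U$. The group of $Z$ sums to $\pm r[u\chi_Z]$. The groups with $Z\notin\mathcal Z$ contain no member of $\mathcal S$, so together they contribute at most $2^\ell\theta$. ■

From now on the variables are divided into *cells*. A term or test is *balanced* if it has at most $\ell$ variables in each cell. Let $\varphi(s)=\mathrm{clip}(s/\epsilon)$, where we may assume that $\epsilon$ is a power of 2.

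**Lemma 3** *Fix $c\ge2$ and let $\sigma=H(1/c)$. Consider at most $n$ variables in $c$ cells, and let $k=c\ell$ and $0<\gamma\le\epsilon$. There is a randomized procedure that reads a bounded function $g$ at*
$$\kappa=2^{(1+6\sigma)k}\,\mathrm{poly}(k,\log n,1/\gamma)$$
*points, determined by its random string alone, and outputs a bounded function $v$. With probability at least $1-\gamma$,*

*(a) $|(g-v)[t]|\le\gamma$ for every balanced term $t$, and*

*(b) $|\langle g-v,\varphi(v)\rangle|\le\gamma$.*

*Constructing $v$, and evaluating it at a point, take time $n\,2^{O(c^2k)}\,\mathrm{poly}(k,\log n,1/\gamma)$. The polynomials depend on $c$.*

**Proof:** Let $\Lambda=2^{\sigma\ell}$, let $\beta$ be the largest power of 2 not exceeding $\gamma(2\Lambda)^{-c}$, and let $\theta=\beta2^{-\ell}/8$. Since $\sigma\ge1/c$, we have $1/\beta=O(2^{\sigma k}/\gamma)$ and $1/\theta=O(2^{2\sigma k}/\gamma)$. In this proof, prominent means $(\theta,\theta2^{-k})$-prominent on some cell and of size at most $\ell$.

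*A short list of tests suffices.* Let $v$ be bounded, let $r=g-v$, and let $\mathcal S$ contain all sets that are prominent for $g$ or for $v$. Call a balanced test a *candidate* if its variable set is a union of at most $c^2$ members of $\mathcal S$. We claim that if $|r[t]|>\gamma$ for a balanced term $t$, then $|r[\tau]|\ge\beta$ for some candidate $\tau$.

Write $t=t_1\cdots t_c$ according to the cells. We replace the factors one at a time. Before step $j$ we have a balanced test $t_j\tau'$, with $\tau'$ on the other cells, such that
$$|r[t_j\tau']|\ge\beta_j=\gamma(2\Lambda)^{-(j-1)}.$$
Define a function on cell $j$ by $r'(y)=E_z[r(y,z)\tau'(z)]/\mu(\tau')$. Then $r'[\tau]=r[\tau\tau']$ for every test $\tau$ on that cell. If $S\subseteq V(t_j)$ is not in $\mathcal S$, then $\mu(\tau')\ge2^{-k}$ gives

$$\frac{E_z[\,|\hat g_z(S)|\cdot|\tau'(z)|\,]}{\mu(\tau')}\le\theta+\frac{\theta2^{-k}}{\mu(\tau')}\le2\theta.$$

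The same holds for $v$, so $|\hat r'(S)|\le4\theta$. Since $2^\ell\cdot4\theta\le\beta_j/2$, Lemma 2 supplies a test $\tau_j$ with $|r[\tau_j\tau']|\ge\beta_j/(2\Lambda)$. Its variable set lies in $V(t_j)$ and is a union of at most $c$ members of $\mathcal S$. After $c$ steps we have the required candidate.

*The procedure.* We use the clipped updates of [13, 4]. First apply Lemma 1 to $g$ on every cell, and read $g$ on a uniform sample. These are the only accesses to $g$. Start with $v=0$ and repeat the following round.

1. Apply Lemma 1 to $v$ on every cell, with fresh random bits. Let $\mathcal S$ be the union of the lists for $g$ and for $v$.
2. Let $\tau$ range over the candidates and the additional function $\varphi(v)$, for which we set $\mu=1$. Estimate $g[\tau]$ from the sample and $v[\tau]$ from fresh random points, each to within $\beta/8$.
3. If some estimate of $(g-v)[\tau]$ has magnitude at least $3\beta/4$, replace $v$ by $\mathrm{clip}(v\pm\beta\tau/2)$, using the sign of that estimate. Otherwise stop.

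Suppose that all lists are complete and all estimates are accurate. An update then has $|(g-v)[\tau]|\ge\beta/2$. Clipping cannot increase the distance to $g$, so the update lowers $E[(g-v)^2]$ by at least $\beta^2\mu(\tau)/4$. Hence there are at most $I=4\cdot2^k/\beta^2$ updates, and we never allow more. When the procedure stops, every bias it examined is less than $\beta$ in magnitude. This gives (b), and by the claim it gives (a).

*The cost.* There are at most $(3n+1)^k$ balanced tests. For each of them $g\tau/\mu(\tau)$ has magnitude and variance at most $2^k$. By Bernstein's inequality, a sample of size $O(2^k\beta^{-2}(k\log n+\log(1/\gamma)))$ serves all of them, except with probability $\gamma/4$.

The function $v$ is determined by its sequence of updates. It therefore lies in a fixed family of at most $(2(3n+1)^k+3)^I$ functions. By Hoeffding's inequality, a sample of size $O(\beta^{-2}(Ik\log n+\log(1/\gamma)))$ estimates $\langle g,\varphi(v)\rangle$ for the whole family, except with probability $\gamma/4$.

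Both sample sizes are at most $2^{(1+4\sigma)k}\,\mathrm{poly}(k,\log n,1/\gamma)$. The lists for $g$ need $2^k\theta^{-3}\,\mathrm{poly}(k,\log n,1/\gamma)$ queries for failure probability $\gamma/4$. This gives the bound on $\kappa$. The lists and estimates for $v$ need no queries, and we make their total failure probability over all rounds at most $\gamma/4$.

Finally, $|\mathcal S|\le2^{O(k)}\,\mathrm{poly}(k,\log n,1/\gamma)$, and a round has at most $3^k(|\mathcal S|+1)^{c^2}$ candidates. We evaluate $v$ by replaying its updates, and its values are dyadic rationals with $O(I\log(1/\beta))$ bits. The time bound follows. ■

We now set up the grid. Given $\alpha\le1$, put $\xi=\alpha/8$. Choose a constant $c$ with $6H(1/c)\le\xi$. Then choose a constant $b$ so large that the factor $2^{O(c^2k)}$ in Lemma 3 is at most $2^{\xi bk}$. Put

$$w=\left\lceil\log\frac m\epsilon\right\rceil,\qquad \ell=\left\lceil\frac{(1+\xi)w}{bc}+\log_{1+\xi}\frac{bc}{\epsilon}\right\rceil,\qquad\gamma=\frac{\epsilon^3}{12b}.$$

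Assign each variable independently to one of $bc$ cells, uniformly at random, and group the cells into $b$ *blocks* of $c$ cells each.

If a term has at most $w$ variables, the number $X$ of them in a given cell satisfies
$$E[(1+\xi)^X]\le e^{\xi w/(bc)}\le(1+\xi)^{(1+\xi)w/(bc)}.$$
By Markov's inequality $Prob[X>\ell]\le\epsilon/(bc)$. Hence, for each such term,

$$Prob[\text{the term is not balanced}]\le\epsilon.\tag{3}$$

Fix the cells, and draw independent random strings $\omega_1,\ldots,\omega_b$. Let $Y_j$ be the list of points that Lemma 3 reads on block $j$ with the string $\omega_j$. The *grid* is $Y_1\times\cdots\times Y_b$.

For a bounded $g$ put $G_0=g$. To obtain $G_j$ from $G_{j-1}$, take each assignment to the variables outside block $j$, and replace the resulting restriction of $G_{j-1}$ by the output of Lemma 3 on it, always using $\omega_j$. Write $Rg=G_b$. This only defines $Rg$, and we never tabulate it on the whole cube.

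Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'=\varphi$. The block by block analysis in the next lemma follows [5].

**Lemma 4** *For every bounded $g$ and every balanced term $t$,*
$$E_\omega|\langle g-Rg,t\rangle|\le3b\gamma\,\mu(t),\qquad E_\omega E_x[\Phi(Rg)]\le E_x[\Phi(g)]+3b\gamma.$$
*Let $X_j$ be any list of at most $\kappa$ assignments to block $j$. From the values of $g$ on the grid one can compute $Rg$ on all of $X_1\times\cdots\times X_b$ in time $nQ_0$, where $Q_0=m^{1+\alpha}\,\mathrm{poly}(\log n,1/\epsilon)$. The grid has at most $Q_0$ points.*

**Proof:** The function $G_{j-1}$ is independent of $\omega_j$, so Lemma 3 applies to each of its restrictions to block $j$. The quantities in (a) and (b) never exceed 2, so their expectations are at most $3\gamma$.

Write $t=t't''$ with $t'$ on block $j$ and $t''$ outside it. Averaging (a) over the assignments outside the block gives
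$$E_\omega|\langle G_{j-1}-G_j,t\rangle|\le3\gamma\,\mu(t')\mu(t'')=3\gamma\,\mu(t).$$
By convexity $\Phi(G_j)-\Phi(G_{j-1})\le\varphi(G_j)(G_j-G_{j-1})$, and by (b) the right side has expectation at most $3\gamma$. Summing over $j$ proves both inequalities.

For $j=1,\ldots,b$ we compute the table of $G_j$ on $X_1\times\cdots\times X_j\times Y_{j+1}\times\cdots\times Y_b$. Each entry takes one run of Lemma 3 on entries of the previous table. Every table has at most $\kappa^b$ entries. The total time is thus at most
$$n\,2^{(1+2\xi)bk}\,\mathrm{poly}(k,\log n,1/\epsilon),$$
and the size of the grid obeys this bound without the factor $n$. Now $bk=(1+\xi)\log m+O(\log(1/\epsilon))$ and $(1+\xi)(1+2\xi)\le1+\alpha/2$. The remaining powers of $\log m$ are $O(m^{\alpha/2})$. ■

**Theorem 1** *The class of $m$ term Disjoint DNF expressions is agnostically learnable with membership queries, under the uniform distribution, in almost linear time. In particular, so is the class of decision trees with $m$ leaves.*

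**Proof:** We pass from reconstruction to prediction by a variant of the potential argument in [5]. Choose the cells at random as above. Put $T=1/\epsilon^2$ and $P_0=0$, and for $i=1,\ldots,T$ let

$$g_i=P_{i-1}+\epsilon^2(f-P_{i-1}),\qquad P_i=R_i\,g_i,$$

where the $R_i$ use the same cells and independent random strings. All these functions are bounded.

The learner stores the values of $g_i$ on the $i$th grid. To obtain them it queries $f$ there, and computes $P_{i-1}$ there from the previous table by Lemma 4. It then chooses $i$ uniformly, chooses $s$ uniformly among the multiples of $\epsilon^2$ in $(-\epsilon,\epsilon]$, and takes $h=\mathrm{sign}(P_{i-1}-s)$. This costs $TQ_0$ queries and time $O(TnQ_0)$. The hypothesis consists of $s$, the cells, one table and its random strings. By Lemma 4, with lists of length one, it is evaluated in time $O(nQ_0)$.

Let $F^*$ be a best $m$ term Disjoint DNF for $f$. Obtain $F$ by deleting the terms with more than $w$ variables, as in [14, 9], and then the unbalanced terms. By (2) and (3), the expected probability that $F\ne F^*$ is at most $m2^{-w}+\epsilon\le2\epsilon$.

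Fix the cells, and define $\Psi(G)=E_x[\Phi(G)]-\langle G,F\rangle$. We have $\Psi(0)=0$. Also $\Psi\ge-\epsilon/2$, because $\Phi(y)\ge|y|-\epsilon/2$. Apply Lemma 4 to the terms of $F$ and to the empty term. Together with (2) this gives

$$E\,\Psi(P_i)\le E\,\Psi(g_i)+12b\gamma=E\,\Psi(g_i)+\epsilon^3.$$

The function $\varphi$ is $(1/\epsilon)$-Lipschitz and satisfies $y\varphi(y)\ge|y|-\epsilon/4$. So for $P=P_{i-1}$,

$$\begin{aligned}\Psi(g_i)-\Psi(P)&\le\epsilon^2\langle\varphi(P)-F,\,f-P\rangle+2\epsilon^3\\&\le\epsilon^2\big(\langle\varphi(P),f\rangle-\langle F,f\rangle\big)+\tfrac94\epsilon^3.\end{aligned}$$

Summing over $i$ we obtain

$$\frac1T\sum_{i=1}^TE\langle\varphi(P_{i-1}),f\rangle\ge\langle F,f\rangle-4\epsilon.$$

The average of $\mathrm{sign}(y-s)$ over $s$ is within $\epsilon$ of $\varphi(y)$, and $Prob[h\ne f]=(1-\langle h,f\rangle)/2$. Averaging over the cells as well, the expected error of $h$ is at most $opt+5\epsilon$.

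By Markov's inequality the error is at most $opt+6\epsilon$ with probability at least $\epsilon/4$. Make $O(\epsilon^{-1}\log(1/\delta))$ independent runs, and select the best hypothesis on $O(\epsilon^{-2}\log(1/(\epsilon\delta)))$ uniform queries. With probability at least $1-\delta$ its error is at most $opt+8\epsilon$. It remains to replace $\epsilon$ by $\epsilon/8$. ■

The exponent 1 cannot be lowered, even without noise. For $m=2^d$, every function of $d$ fixed variables is an $m$ term Disjoint DNF. After $m/2$ queries to a random function of this kind, the expected error is still at least $1/4$.

We note also that the hypothesis is much smaller than a Fourier approximation can be. Let $d$ address bits select one of $2^d$ distinct parities, each on $\lceil d/\log d\rceil$ of $d^2$ further variables. This is a decision tree with $m=2^{d+o(d)}$ leaves on $O(\log^2m)$ variables. It has $4^d$ nonzero coefficients, all of magnitude $2^{-d}$. Any polynomial with squared error at most $1/2$ therefore has at least $m^{2-o(1)}$ terms.

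**Theorem 2** *For every fixed $\alpha>0$, Disjoint DNF expressions with terms of length at most $d$ are exactly learnable, with probability at least $1-\delta$, from $2^{(5/3+\alpha)d}\,\mathrm{poly}(\log n)\log(1/\delta)$ membership queries in time $\mathrm{poly}(2^d,n,\log(1/\delta))$.*

**Proof:** Let $d\ge1$, $\xi=\min(\alpha/2,1/3)$ and $\ell=\lceil\xi d\rceil$. Choose a constant $c\ge2^{5/\xi}$ with $H(1/c)\le\xi$, and divide the variables at random into $c$ cells. By (2) the target $f$ has at most $2^d$ terms. The probability that one of them is unbalanced is at most $2^d\cdot c\cdot2^dc^{-(\ell+1)}\le1/8$. Assume that none is. We run each of the next three steps with failure probability at most $1/16$.

*First, we locate the spectrum.* Suppose $\hat f(S)\ne0$, and let $C$ be a cell. Then $|S|\le d$ and $|S\cap C|\le\ell$. The function $z\mapsto\hat f_z(S\cap C)$ has degree at most $d$, and its coefficient at $S\setminus C$ is $\hat f(S)\neq0$. Its values are multiples of $2^{-\ell}$, because the terms are balanced. By item 2, $S\cap C$ is $(2^{-\ell},2^{-d})$-prominent.

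Apply Lemma 1 on every cell, using $2^{d+2\ell}\,\mathrm{poly}(d,\log n)$ queries. Let $\Gamma$ consist of all unions of one listed set from each cell. Then $\Gamma$ contains the support of $\hat f$, and $|\Gamma|\le(2^d\log n)^{O(c)}$.

*Second, we determine most of the coefficients.* Let $\beta=2^{-\lceil d/3\rceil}$. Consider the tests $\tau$ for which $V(\tau)$ has size at most $d$ and is a union of at most $c$ members of $\Gamma$. There are polynomially many. By Bernstein's inequality, $O(2^{5d/3}d\log n)$ uniform queries estimate all the biases $f[\tau]$ to within $\beta$.

Using item 3, find the function $p$ of least $E[p^2]$ whose spectrum lies in $\Gamma$ and whose biases are within $\beta$ of these estimates. Since $f$ is feasible, $E[p^2]\le E[f^2]$. The spectrum of $r=f-p$ lies in $\Gamma$, and $|r[\tau]|\le2\beta$ for all our tests. Lemma 2, with $\theta=0$ and with $d$ in place of $\ell$, gives $|r[t]|\le2\beta2^{\xi d}$ for every term of length at most $d$. By (2),

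$$E[r^2]=2\langle r,f\rangle+E[p^2]-E[f^2]\le2\langle r,f\rangle\le12\beta2^{\xi d}.$$

The coefficients of $f$ are multiples of $2^{-d}$. Round those of $p$ to the nearest such multiples, obtaining $p'$. A coefficient that is still wrong contributes at least $4^{-d-1}$ to $E[r^2]$. So $r'=f-p'$ has at most $L=48\cdot2^{(5/3+\xi)d}$ nonzero coefficients, all in $\Gamma$.

*Third, we correct the rest*, by the hashing used in Lemma 1. Let $e$ be least with $2^e\ge4L$. Draw a random $n\times e$ matrix $M$ over $GF(2)$, and query $f(My)$ for all $y$. For $S\in\Gamma$,

$$E_y[r'(My)\chi_S(My)]=\sum_{S':\,M^TS'=M^TS}\hat r'(S'),$$

and this equals $\hat r'(S)$ with probability at least $3/4$. Taking majorities over $O(\log|\Gamma|+1)$ repetitions recovers $r'$, and hence $f$.

A run uses $2^{(5/3+\xi)d}\,\mathrm{poly}(d,\log n)$ queries and fails with probability at most $5/16$. We output the most frequent result of $O(\log(1/\delta))$ runs. ■

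For $d=\log n$ this is the class that was learned exactly in [9]. The best earlier query bound that we know of for decision trees of depth $d$ is $\tilde O(2^{2d})+2^d\log n$, due to Bshouty and Haddad-Zaknoon [2]. For $d=\log n$, Theorem 2 lowers its exponent from 2 to $5/3+\alpha$, and it applies to the larger class.

**Theorem 3** *Let $K\ge1$ be given. The $m$ term DNF expressions in which a random input satisfies at most $K$ terms on average are learnable with membership queries, under the uniform distribution, within the bounds of Definition 2 with $\epsilon/K$ in place of $\epsilon$.*

**Proof:** Let $f$ have terms $t_i$, so that $\sum_i\mu(t_i)\le K$. Use a single grid with random cells, let $G=Rf$, and take $h=\mathrm{sign}(G)$. Put
$$D_+=E_x[(1-G)\mathbf 1_{f=1}],\qquad D_-=E_x[(1+G)\mathbf 1_{f=-1}].$$
The error of $h$ is at most $D_++D_-$.

We have $D_+\le\sum_i\langle f-G,t_i\rangle$, and the $i$th summand lies in $[0,2\mu(t_i)]$. The terms longer than $w$ contribute at most $2\epsilon$. By (3) and Lemma 4, the others contribute at most $(2\epsilon+3b\gamma)K\le3K\epsilon$ in expectation. Also $D_+-D_-=\langle f-G,1\rangle$, which has expected magnitude at most $\epsilon$ by Lemma 4.

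The expected error is thus at most $11K\epsilon$. Run the construction with a small constant multiple of $\epsilon/K$ in place of $\epsilon$, then repeat and select as in Theorem 1. ■

The power of $1/\epsilon$ in Theorem 1 grows as $\alpha$ decreases. The gain over quadratic time is therefore for $\epsilon\ge m^{-a}$, with a small constant $a>0$. We do not know whether a fixed power of $1/\epsilon$ suffices, whether the bound on overlap can be removed from Theorem 3, or whether the exponent $5/3$ in Theorem 2 can be brought down to 1.

## References

[1] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

[2] N. Bshouty and C. Haddad-Zaknoon. Adaptive exact learning of decision trees. In *Proceedings of the Conference on Algorithmic Learning Theory*, 2019.

[3] V. Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions. *Journal of Machine Learning Research*, 8, 2007.

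[4] V. Feldman. Learning DNF expressions from Fourier spectrum. In *Proceedings of the Conference on Learning Theory*, 2012.

[5] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[6] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *Proceedings of the ACM Symposium on Theory of Computing*, 1989.

[7] P. Gopalan, A. Kalai, and A. Klivans. Agnostically learning decision trees. In *Proceedings of the ACM Symposium on Theory of Computing*, 2008.

[8] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55, 1997.

[9] R. Khardon. On using the Fourier transform to learn Disjoint DNF. *Information Processing Letters*, 49, 1994.

[10] M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

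[11] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22, 1993.

[12] F. MacWilliams and N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[13] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of the IEEE Conference on Computational Complexity*, 2009.

[14] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In *Proceedings of the Workshop on Computational Learning Theory*, 1990.
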